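Claude

*Autonomous unpublished manuscript*

*Research article*

# The minimax exponent of functional single-index relative error regression with unknown index and link

**Abstract:** We ask how far the inverse-moment and known-index assumptions of functional single-index relative error regression can be relaxed. We consider independent observations, a Gaussian covariate with known eigenbasis and eigenvalues $j^{-2b}$, lognormal multiplicative noise, a bounded $\alpha$-Hölder link, and a bounded inverse moment of order $q$. For all $\alpha\in(0,1]$, $b>1/2$ and $q>0$, we determine the minimax exponent of the integrated relative error. With a known index, it is continuous in $q$. With an unknown index, it jumps at $q=\min(2,1/\alpha)$ exactly when $b<5/2$. If $\alpha>1/2$ and $b<3/2$, its value at that point differs from both one-sided limits; for $\alpha=b=1$ the three numbers are $1/4$, $1/3$ and $1/2$. Below the critical moment, no predictor that is a function of one estimated index is uniformly consistent.

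**Keywords:** functional single-index model; relative error regression; minimax lower bound; inverse moments; almost complete convergence

**Mathematics Subject Classification:** 62G08, 62G20, 62C20, 62R10

## 1. Introduction

Nonparametric regression on a curve converges slowly unless some structure is imposed [2]. The functional single-index model [3] assumes that the curve acts through one linear projection. Chen, Hall and Müller [4] obtained polynomial prediction rates when both the projection and the link are unknown. Index estimation for Gaussian covariates is studied in [5], and quasi-associated observations in [6]. These works measure errors on the absolute scale.

Relative error regression divides each prediction error by the response; see [7, 8], and [9] for functional covariates. Small responses then carry large weights, so the theory excludes them in some way. For instance, the consistency theorem of [10] for percentage error keeps the response away from zero.

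Alshahrani and Bouabsa [1] combine the two ideas in a $k$-nearest neighbor ($k$-NN) estimator. Their Theorem 3.4 is pointwise, treats the index as known, and assumes that $W^{-1}$ and $W^{-2}$ have exponential moments, where $W$ is the response. For an index with a positive density, and with their parameters set to $d=1$ and $\gamma\downarrow0$, the squared bound has exponent $2\alpha/(2\alpha+1)$. In their experiments, however, the index is estimated, and the simulated link $2\log(1+u^2)$ vanishes at the origin.

We determine what any method can achieve, in integrated relative error, when the index is unknown and only $\mathbb E W^{-q}$ is controlled. We work in a Gaussian model with independent observations and multiplicative noise. There the exponent $2\alpha/(2\alpha+1)$ survives if and only if $q\ge2$ and $b\ge1$, and we find the exponent in all other cases.

The new difficulty is that the link may have a very deep and narrow dip. A predictor must then be nearly zero around every hyperplane on which the dip could lie. Because the link is unknown, the dip can be hidden among harmless troughs. Hölder regularity limits its depth, which produces the threshold $1/\alpha$.

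Predicting zero acts as an abstention. The closest earlier idea is therefore reliable learning [11, 12], in which a classifier abstains wherever the plausible hypotheses disagree; Jiang [13] treats finite penalties for wrong answers. Our upper bound uses a weighted average derivative step in the spirit of [14, 15]. Our lower bound combines a volume form of Fano's inequality [16] with rearrangement along random directions, a device from convex geometry [17, 18]. To our knowledge, the exponents below the critical moment and at it have not appeared before.

As in [1], our upper bound is almost complete, meaning that its failure probabilities are summable. Section 2 gives the model and Section 3 the results. Section 4 states the lemmas, Section 5 contains the proofs, and Section 6 concludes.

## 2. Model and estimator

### 2.1. Single-index model

Let $(e_j)$ be an orthonormal basis of a real Hilbert space $\mathcal H$, and let $b>1/2$. We observe independent copies $(Z_i,W_i)_{i\le n}$ of
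$$Z=\sum_{j\ge1}j^{-b}g_je_j,\qquad W=F(Z)\,\xi,\qquad F(z)=r(\langle\theta,z\rangle).\tag{2.1}$$
The $g_j$ are standard normal, $\log\xi\sim\mathcal N(3/2,1)$, and all these variables are independent. The case $b=1$ has the eigenvalue decay of Brownian motion. We write $\|v\|_Z^2=\mathbb E\langle v,Z\rangle^2$.

### 2.2. Relative error

Since $\mathbb E\xi^{-1}=\mathbb E\xi^{-2}=e^{-1}$, we have
$$F(Z)=\mathbb E[W^{-1}\mid Z]\,/\,\mathbb E[W^{-2}\mid Z],$$
which is the target of the estimators in [1]. For a predictor $f:\mathcal H\to\mathbb R$, put
$$\mathcal L(f)=\mathbb E\Big(\frac{f(Z)}{F(Z)}-1\Big)^2=e\left[\mathbb E\Big(\frac{W-f(Z)}W\Big)^2-\mathbb E\Big(\frac{W-F(Z)}W\Big)^2\right].$$
When $f$ depends on the sample, the expectation is over a new observation only.

### 2.3. An estimator with a nearest neighbor veto

Our estimator is $\widehat f=\widetilde F\,\mathbf 1_{\mathcal A^c}$, where $\widetilde F$ is a least-squares fit on the logarithmic scale. The set $\mathcal A$ consists mainly of the curves that have a near neighbor, along one of several estimated indices, whose response is far below the fitted value. It is defined in the proof of Theorem 3.2.

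## 3. Assumptions and main results

### 3.1. The minimax exponent

Fix $\alpha\in(0,1]$, $q>0$ and $M>1$. Let $\mathcal P$ be the class of laws (2.1) that satisfy the following conditions.

**(B1)** $\theta\in\Theta=\{\theta:\langle\theta,e_1\rangle=1,\ \|\theta-e_1\|\le1\}$.

**(B2)** $r:\mathbb R\to[0,1]$ and $|r(u)-r(u')|\le|u-u'|^\alpha$.

**(B3)** $\mathbb E F(Z)^{-q}\le M$.

Put $\beta=\alpha\min(q,2)$, $\nu=2/(2b-1)$, and
$$\lambda=\begin{cases}0&\text{if } q\ge2\text{ or }q\alpha>1,\\ \min(1,\nu)&\text{if }q<2\text{ and }q\alpha=1,\\ \nu&\text{if }q<2\text{ and }q\alpha<1.\end{cases}$$
Then define
$$\mu=\frac{1+\lambda/2}{b},\qquad \kappa=\max\Big\{1,\ \frac{\mu+\lambda+\beta(\mu\vee1)}{1+\beta}\Big\},\qquad \rho=\frac{\beta}{\beta+\kappa}.\tag{3.1}$$

**Theorem 3.1.** *For every $\rho'>\rho$,*
$$\inf_{\widehat f}\ \sup_{\mathcal P}\ \mathbb P\big(\mathcal L(\widehat f)>n^{-\rho'}\big)\longrightarrow1,$$
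*where the infimum is over all estimators. If $\theta$ is fixed and known, the same holds with $\beta/(\beta+1)$ in place of $\rho$.*

**Theorem 3.2.** *For every $\rho'<\rho$, there are estimators $\widehat f_n$, depending on $\rho'$, on the law of $Z$ and on the parameters of $\mathcal P$, such that*
$$\sum_n\ \sup_{\mathcal P}\ \mathbb P\big(\mathcal L(\widehat f_n)>n^{-\rho'}\big)<\infty.$$
*If $\theta$ is fixed and known, the same holds with $\beta/(\beta+1)$ in place of $\rho$.*

**Proposition 3.3.** *In model (2.1), suppose that $r>0$ almost everywhere and that $r^{-2}$ is not integrable on some bounded interval. Let $\widehat f=\widehat\chi(\langle\widehat\theta,\cdot\rangle)$ for arbitrary estimators $\widehat\chi,\widehat\theta$. Then, for all but countably many $\theta\in\Theta$, almost surely either $\mathcal L(\widehat f)=\infty$, or $\widehat f=0$ almost everywhere and $\mathcal L(\widehat f)=1$. If $q<\min(2,1/\alpha)$, some such link satisfies (B2) and (B3) for every $\theta\in\Theta$.*

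### 3.2. Commentary on the hypotheses and the exponent

Condition (B1) adds a norm bound to the normalization of [1], and (B2) corresponds to its assumption (A5). Condition (B3) replaces (A7), and is equivalent to a bound on $\mathbb EW^{-q}$. Independent observations have zero covariance coefficients, so Theorem 3.1 also holds over any quasi-associated model containing $\mathcal P$.

When $\lambda=0$, we have $\kappa=\max(1,1/b)$. When $\lambda=\nu$, we have $\mu=\nu>1/b$, and $\kappa>1$ exactly when $b<5/2$. Hence $\rho$ jumps at $q=\min(2,1/\alpha)$ exactly when $b<5/2$. For $b\ge5/2$, not knowing the index never changes the exponent.

If $\alpha>1/2$ and $b<3/2$, the left limit, the value and the right limit of $\kappa$ at $q=1/\alpha$ are
$$\frac3{2b-1}\ >\ \frac{3+b}{2b}\ >\ \max(1,1/b).$$
For $\alpha=b=1$, the exponents are as follows.

| | $q<1$ | $q=1$ | $1<q<2$ | $q\ge2$ |
|---|---|---|---|---|
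| Known index | $\frac q{q+1}$ | $\frac12$ | $\frac q{q+1}$ | $\frac23$ |
| Unknown index | $\frac{q(q+1)}{q^2+3q+4}$ | $\frac13$ | $\frac q{q+1}$ | $\frac23$ |

Under the noise in (2.1), Proposition 3.3 applies to the link $2\log(1+u^2)$ and to the $k$-NN estimator of [1], with any data-driven index and any $k$.

## 4. Technical tools

Throughout, $n$ is large and $c,C$ are positive constants. We write $A\lesssim B$ for $A\le n^{o(1)}B$. A quantity is *negligible* if it is $o(n^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All these bounds are uniform over $\mathcal P$. The standard normal density and measure are $\varphi$ and $\Phi$, Lebesgue measure is $|\cdot|$, and $\mathbb B$ is the unit ball of $\mathbb R^D$.

We use Bernstein's inequality, the Varshamov–Gilbert bound [20], and four further known results.

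- **Gaussian concentration** [19]. The supremum of a bounded centered Gaussian process with variances at most $s^2$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2s^2}$.
- **Sudakov's inequality** [19]. If $v_1,\dots,v_N\in\mathbb R^D$ are $s$-separated and $G$ is standard Gaussian, then $\mathbb E\max_i\langle v_i,G\rangle\ge cs\sqrt{\log N}$.
- **Rearrangement** [17]. The volume of $\{v\in\mathbb B:\langle v,a_j\rangle\in E_j,\ j\le N\}$ does not decrease when each $E_j\subset\mathbb R$ is replaced by the centered interval of the same finite length. (The constraint $v\in\mathbb B$ is a countable intersection of centered slabs.)
- **Fano's inequality** [16, 20]. Let $V\sim\Pi$, and let the data have law $P_V$. If a data-dependent set $S$ always satisfies $\Pi(S)\le e^{-A}$, then $\mathbb P(V\in S)\le(\sup_v\mathrm{KL}(P_v\|Q)+\log2)/A$ for every law $Q$.

### 4.1. A tool for the lower bound

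**Lemma 4.1.** *There is $c_0>0$ with the following property. Let $D$ be large, let $\log^2D\le\Lambda\le D$, and let $V$ be uniform on a measurable set $S\subset\mathbb B$ with $|S|\ge2^{-D}|\mathbb B|$. For $g\ne0$, let $p_g$ be the density of $\langle V,g\rangle$, and put*
$$E_g=\{x:\ |x|\le4\sqrt\Lambda,\ p_g(x)\ge e^{-3\Lambda}\}.$$
*Then $\mathbb P(|E_G|>c_0\sqrt\Lambda)\ge1/4$ for a standard Gaussian vector $G$.*

### 4.2. Tools for the upper bound

For the upper bound, we divide $\theta$ by $\|\theta\|_Z\in[1,\sqrt{3/2}]$ and rescale $r$. Then $U=\langle\theta,Z\rangle$ is standard normal, and $r$ has Hölder constant at most $2$. Let $\Theta_1$ be the set of normalized indices. Its elements have norm at most $\sqrt2$, and any two of them give projections with correlation at least $1/3$. Truncation after $Ch^{-1/b}$ coordinates shows that, for $n^{-C}\le h\le1$, the set $\Theta_1$ has an $h$-net for $\|\cdot\|_Z$ of log-cardinality $\lesssim h^{-1/b}$.

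Fix $\epsilon\in(0,1)$, and define
$$n\ell^{\beta+\kappa}=n^{\epsilon},\qquad R=\ell^\beta,\qquad t=\ell^\alpha,\qquad T=\sqrt{2\log(1/R)}.$$
Thus $nR=n^\epsilon\ell^{-\kappa}$ and $t^q\le R$. Also $\kappa\ge\mu\vee1\ge\max(1,1/b)$. Put
$$L=2^{\lceil(\log n)^{2/3}\rceil},\qquad j_*=\lceil(\log n)^{1/6}\rceil,\qquad K=L^{j_*+1}=n^{o(1)}.$$
Note that $L^{-1/3}\le\xi\le L^{1/3}$ w.o.p. A *level* is a number $2^jt$ with $j\in\mathbb Z$. All levels and tuning parameters lie in $[n^{-C_0},n^{C_0}]$, for a sufficiently large constant $C_0$. Given a mesh $\eta$, write $X_x=\{u\in\eta\mathbb Z:r(u)\le x\}$.

**Lemma 4.2.** *There is an estimator $\widetilde F$ with values in $[t,1]$ such that, w.o.p., $\mathbb E_Z\log^2(\widetilde F/F)\lesssim R$.*

**Lemma 4.3.** *For each level $x$ and all powers of two $\sigma,h,H,k,D$ with $h\le1$ and $k,D\ge1$, there is an estimator $\widehat\theta\in\Theta_1$, based on $2n$ observations, with the following property. Let $\eta\le h$, $\eta^\alpha\le x$ and $m=n\sigma\eta k$. Suppose that a set $X\subset X_x$ of $k$ points and a shift $|s|\le H$ satisfy:*

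1. *$\varphi\ge\sigma$ within distance $2h$ of $X\cup(X+s)$;*
2. *$r\ge Lx/3$ within distance $3h$ of $X+s$;*
3. *$m\ge n^{\epsilon/2}(k+h^{-1/b})$.*

*Then, w.o.p., $\|\widehat\theta-\theta\|_Z\lesssim H\sqrt{D/m}+D^{-b}$.*

We call these $O(\log^6n)$ estimators the *candidates*. The next lemma says that if abstaining within distance $w$ of the low values of $r$ is expensive, then some candidate is accurate. Let
$$\mathcal G_x(w)=\big\{|u|\le T:\ r(u)\ge K^2(x\vee t),\ \text{and } r(u')\le x\text{ for some }|u'|\le T\text{ with }|u-u'|\le w\big\}.$$

**Lemma 4.4.** *Let $\ell^{\kappa+1}\le\eta\le\ell\le w\le4T$ and $\ell^{1+\nu}\le\delta\le1$, and let $x\in[\eta^\alpha,2L]$ be a level. Suppose that $\Phi(\mathcal G_x(w))\ge R$ and*
$$\max\Big\{\eta^{-1},\ \ \eta^{-1/b},\ \ \frac{w\,\delta^{-1/b}}{\eta},\ \ \min\Big(1,\frac{x^q}R\Big)\,w^2\delta^{-2-1/b}\Big\}\lesssim\ell^{-\kappa}.\tag{4.1}$$
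*Then, w.o.p., some candidate $\vartheta$ satisfies $\|\vartheta-\theta\|_Z\le n^{-\epsilon/5}\delta$.*

## 5. Proofs

### Proof of Theorem 3.1

The notation of Section 4.2 is not used in this proof.

*Step 1: Common ingredients.* Choose $\epsilon>0$ with $(1+\epsilon)\rho<\rho'$, and put
$$n\ell^{\beta+\kappa}=n^{-\epsilon},\qquad R=\ell^\beta=n^{-(1+\epsilon)\rho},\qquad t=\ell^\alpha/\log^2n.$$
It suffices to force a loss $\gtrsim R$.

If $q\ge2$, let $a=0$ and $r_0\equiv1$. If $q<2$, let $a=\sqrt{2\log(1/R)}+10$, and let $r_0$ equal $1$ on $(-\infty,a-4]$, equal $t$ on $[a-1,\infty)$, and be affine in between. The Hölder constant of $r_0$ is at most $3^{-\alpha}<1$. All perturbations below have Hölder constant $o(1)$, so (B2) will hold.

Let $D$ be of the order of a positive power of $n$, and let $\delta=(D+1)^{-b}$. For $v\in\mathbb B$, set
$$\theta_v=e_1+\delta\sum_{j=1}^D(j+1)^bv_je_{j+1}\in\Theta,\qquad U_v=\langle\theta_v,Z\rangle=g_1+\delta\langle v,G\rangle,$$
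where $G=(g_2,\dots,g_{D+1})$. If $q<2$, then $\varphi(a+1)\gtrsim R$, whereas
$$\mathbb P(U_v\ge a-6)\ \text{ and the density of }U_v\text{ on }[a-6,\infty)\ \text{ are at most }Re^{-c\sqrt{\log n}}.\tag{5.1}$$
For one observation, the divergence between the laws with regression functions $F$ and $F'$ is $\frac12\mathbb E\log^2(F/F')$.

*Step 2: The cases $\kappa=1$ and $\kappa=1/b$.* On $[a+(k-1)\ell,a+k\ell]$, for $1\le k\le\lfloor1/\ell\rfloor$, subtract $\frac t2\omega_k\sin^2(\pi(u-a)/\ell)$ from $r_0$, where $\omega_k\in\{0,1\}$. The inverse moment is then $1+o(1)$; for $q<2$ this follows from (5.1).

If $\kappa=1$, fix $\theta=e_1$ and let $\omega$ range over a Varshamov–Gilbert set. If $\kappa=1/b>1$, fix $\omega\equiv1$, take $D=\lceil\ell^{-1/b}\rceil$, and let $v$ range over $2^D$ points of $\mathbb B$ that are $1/2$-separated. Either family has log-cardinality at least $c\ell^{-\kappa}$. Distinct members satisfy
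$$\mathbb E\frac{(F-F')^2}{(F\vee F')^2}\ge c\,\frac{t^2}{r_0(a)^2}\,\varphi(a+1)\gtrsim R.\tag{5.2}$$
This is immediate for the first family. For the second, integrate over $g_1\in[a+\frac13,a+\frac23]$ using $\sin^2A-\sin^2B=\sin(A+B)\sin(A-B)$. The remaining factor $\mathbb E\sin^2(\pi\delta\langle v-v',G\rangle/\ell)$ is bounded below because $\delta\sim\ell$.

The sum of the losses of any $f$ under $F$ and $F'$ is at least half the left side of (5.2). So $f$ has loss below a quarter of the lower bound in (5.2) for at most one member.

The pairwise divergences are $\lesssim R$. Indeed, for $q\ge2$ we have $|\log(F/F')|\le t$. For $q<2$, this logarithm is $O(\log n)$ and vanishes unless one of the two indices exceeds $a-4$. Since $nR=n^{-\epsilon}\ell^{-\kappa}$, Fano's inequality gives the result. The first family, with the link rescaled by $\|\theta\|_Z$, also proves the statement for a known index.

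*Step 3: One deep dip among many troughs.* It remains to treat $\lambda>0$ and $\kappa>1$. Then $q<2$ and $\beta=q\alpha\le1$. Put
$$D=\lceil\ell^{-\mu}\rceil,\qquad\Lambda=\ell^{-\lambda},\qquad w=\delta\sqrt\Lambda\sim\ell,\qquad\ell_1=\ell/\log n,$$
$$y=\ell^{\kappa-(\mu\vee1)},\qquad y_0=\ell^{\kappa-1}\le y,\qquad\tau^{2/q-1}=e^{-4\Lambda}.$$
We have $\Lambda\le D$, because $\lambda\le\nu$ implies $\lambda\le\mu$. Define a continuous profile by
$$\Gamma(s)=\begin{cases}(s\vee y_0)^\alpha&0\le s\le y,\\ y^\alpha&y\le s\le y^\beta,\\ (s\wedge1)^{1/q}&s\ge y^\beta.\end{cases}$$
Let $\Gamma_*=\Gamma$ on $[y_0,\infty)$, and for $s\le y_0$ let
$$\Gamma_*(s)=\max\big\{\tau^{1/q},\ \min(y_0,2(s-\tau)_+)^\alpha\big\}.$$
Both profiles have bounded $\alpha$-Hölder constants, since $1/q\ge\alpha$.

Place $N=\lfloor1/(10w\log n)\rfloor$ consecutive cells $J_k=[u_k-5w,u_k+5w]$ in $[a,a+1/\log n]$, and call their union $J$. On $J$, the density $\varphi$ is constant up to a factor $1+o(1)$. Moreover, $m:=\Phi(J)\gtrsim R$.

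Let $\bar r(u)=t\,\Gamma(|u-u_k|/\ell_1)$ on each $J_k$, and $\bar r=r_0$ elsewhere. Let $r_k$ be obtained from $\bar r$ by using $\Gamma_*$ in the cell $J_k$ alone.

Since $\Gamma(s)\ge\max(s^{1/q},y_0^\alpha)$ on $[0,1]$, we have $\int_0^1\Gamma^{-q}\le C\log n$. Also
$$\int_0^{y_0}\Gamma_*^{-q}\le2+\int_{2\tau}^1s^{-\beta}\,ds\le C/\ell,$$
where for $\beta=1$ we use $\lambda\le1$. By (5.1), the pair $(\theta_v,r_k)$ has inverse moment at most
$$1+Ct^{-q}Re^{-c\sqrt{\log n}}\log n=1+o(1).$$
It therefore belongs to $\mathcal P$. Denote its loss by $\mathcal L_{v,k}$.

*Step 4: Information.* Let $\bar P_v$ be the law of the sample under $(\theta_v,\bar r)$. The links $r_k$ and $\bar r$ differ only on an interval of length $2\ell_1y_0$. By (5.1), the law of the sample under $(\theta_v,r_k)$ is within total variation $2nR\ell y_0=2n^{-\epsilon}$ of $\bar P_v$.

Write $\log\bar r=\psi_1+\psi_2$, with $\psi_1=\log(\bar r\vee ty^\alpha)$. Direct integration gives
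$$\int\psi_1'^2\le\frac Ct+\frac{CN}{\ell_1y^\beta}\lesssim\ell^{-2}y^{-\beta},\qquad\int\psi_2^2\lesssim y\,\mathbf 1_{\{\mu>1\}}.$$
The indicator appears because $y_0=y$ when $\mu\le1$.

Apart from the negligible event $|\delta\langle v,G\rangle|>1$, we have $\bar r(U_v)=\bar r(g_1)$ unless $g_1\ge a-5$, and there $\varphi\le R$. Also $|\log\bar r|\le C\log n$. Using $\int(\psi_1(u+s)-\psi_1(u))^2du\le s^2\int\psi_1'^2$, we obtain
$$\mathrm{KL}(\bar P_v\|\bar P_0)\lesssim nR\big(\Lambda^{-1}y^{-\beta}+y\mathbf 1_{\{\mu>1\}}\big)\le2n^{-\epsilon}D.\tag{5.3}$$
The last inequality is the definition (3.1) of $\kappa$.

*Step 5: A predictor can protect few cells.* Fix a predictor $f$, and let
$$S_k(f)=\{v\in\mathbb B:\mathcal L_{v,k}(f)\le m/\log n\}.$$
Call $k$ *protected* if $|S_k(f)|\ge2^{-D}|\mathbb B|$. We show that $o(N)$ cells are protected, uniformly in $f$.

Suppose that some $S_k(f)$ contains a point $v$. Given $G$ with $|\delta\langle v,G\rangle|\le1$, we have $r_k(U_v)=t$ for all $g_1\in J$ outside a set of length $2N\ell_1=o(|J|)$. Where $r_k(U_v)=t$ and $f(Z)<t/2$, the integrand of the loss is at least $1/4$. Hence
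$$\mathbb P(g_1\in J,\ f(Z)<t/2)=o(m).\tag{5.4}$$

Now let $k$ be protected. Take $V$ uniform on $S_k(f)$ and independent of $Z$, and let $E_g$ be as in Lemma 4.1. If $|U_V-u_k|\le\tau\ell_1$ and $f(Z)\ge t/2$, the integrand of the loss is at least $\tau^{-2/q}/16$. Given $Z$, the density of $U_V$ is at least $e^{-3\Lambda}$ on $g_1+\delta E_G$. Therefore
$$1\ge\mathbb E\,\mathcal L_{V,k}(f)\ge\frac{\tau^{-2/q}e^{-3\Lambda}}{16}\int_{-\tau\ell_1}^{\tau\ell_1}\mathbb P\big(f(Z)\ge t/2,\ g_1\in u_k+s-\delta E_G\big)\,ds.$$
For some $s$, the probability under the integral is thus at most $8e^{-\Lambda}/\ell_1$, which is negligible.

The set $u_k+s-\delta E_G$ lies in $J_k$. By Lemma 4.1, it has length at least $c_0w$ with probability at least $1/4$. Consequently,
$$\mathbb P(g_1\in J_k,\ f(Z)<t/2)\ge cm/N.$$
Comparison with (5.4) proves the claim.

*Step 6: Conclusion.* Draw $V$ uniformly from $\mathbb B$ and $\mathsf k$ uniformly from $\{1,\dots,N\}$, independently. By Step 4, we may generate the data from $\bar P_V$ at a cost of $o(1)$. Then $\mathsf k$ is independent of the data, so it is protected by $\widehat f$ with probability $o(1)$.

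For each fixed $k$, Fano's inequality and (5.3) give
$$\mathbb P\big(V\in S_k(\widehat f),\ k\text{ not protected}\big)=o(1),$$
uniformly in $k$ and $\widehat f$. Thus the loss exceeds $m/\log n\gtrsim R$ with probability tending to one. ∎

### Proof of Theorem 3.2

We use the notation of Section 4.2. Constant factors in the sample size are immaterial, so we work with four independent samples of size $n$. The first gives $\widetilde F$, and the next two give the candidates. The fourth is denoted $(Z_i,W_i)$, with $U_i=\langle\theta,Z_i\rangle$. We work on the event of Lemma 4.2, on which
$$\mathbb P_Z\big(|\log(\widetilde F/F)|>1\big)\lesssim R.\tag{5.5}$$

*Step 1: The estimator.* Let
$$\omega_\delta(z)=\sup\{|\langle v,z\rangle|:\|v\|\le3,\ \|v\|_Z\le\delta\}.$$
Let $\mathcal A$ be the union of the following sets:

(a) $\{\widetilde F\le K^3t\}$;

(b) $\{z:\sup_{\vartheta\in\Theta_1}|\langle\vartheta,z\rangle|>T\}$;

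(c) $\{\omega_\delta>\delta^{1-1/(2b)}\log n\}$, for each power of two $\delta\in[n^{-C_0},1]$;

(d) each set
$$S(\vartheta,x,w)=\big\{z:\ \widetilde F(z)\ge3K^2(x\vee t),\ \ |\langle\vartheta,z-Z_i\rangle|\le w\text{ for some }i\text{ with }W_i\le x/\sqrt L\big\}$$
whose probability under the law of $Z$ is at most $n^\epsilon R$. Here $\vartheta$ is a candidate, $x$ is a level, and $w$ is a power of two or $\infty$.

The set (a) has probability $\lesssim R$ by (B3) and (5.5). So does (b), by Gaussian concentration, since the supremum has bounded mean. Splitting the coordinates at $\delta^{-1/b}$ gives $\mathbb E\omega_\delta(Z)\le C\delta^{1-1/(2b)}$, so the sets (c) have negligible probability. There are $n^{o(1)}$ sets in (d). Hence $\mathbb P_Z(\mathcal A)\lesssim n^\epsilon R$.

Put $\widehat f=\widetilde F\mathbf 1_{\mathcal A^c}$. For a level $x$, define
$$\mathcal D_x=\{z\notin\mathcal A:\ F(z)\le x/L,\ \widetilde F(z)\ge3K^2(x\vee t)\}.$$
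Call the levels in $[Lt,2L]$ *ordinary*, and let $\mathcal D$ be the union of their sets $\mathcal D_x$.

If $z\notin\mathcal A$ and $\widetilde F(z)>K^3F(z)$, then $z\in\mathcal D_x$ for the smallest level $x\ge L(F(z)\vee t)$. Wherever $\widetilde F\le K^3F$, we have $|\widetilde F/F-1|\le K^3|\log(\widetilde F/F)|$. It follows that
$$\mathcal L(\widehat f)\lesssim n^\epsilon R+\mathbb E_Z[F^{-2}\mathbf 1_{\mathcal D}].\tag{5.6}$$
Since $R=n^{-(1-\epsilon)\rho}$ and $\epsilon$ is arbitrary, it suffices to show that the last term is negligible w.o.p.

*Step 2: Verification of (4.1).* Put $\eta_0=\ell^{\kappa+1-(\mu\vee1)}\le\ell$. Let $x_0\le Lt$ be the smallest level that is at least $L\eta_0^\alpha$. For $\ell\le w\le4T$, write $\bar w=w\wedge1$, so that $w\lesssim\bar w$. We use Lemma 4.4 in three situations.

(I) *The level is ordinary.* Take $\eta=\ell$ and $\delta=\bar w$. All terms in (4.1) are $\lesssim\ell^{-\max(1,1/b)}$.

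(II) *The level is $x_0$ and $\lambda=\nu$.* Take $\eta=\eta_0$ and $\delta=\bar w^{1+\nu/2}$. Then $\mu=\nu$ and $\delta^{-1/b}=\bar w^{-\nu}$.

The first and third terms are $\lesssim\ell^{1-(\nu\vee1)}/\eta_0=\ell^{-\kappa}$. The fourth is $\lesssim(\eta_0/\ell)^\beta\ell^{-2\nu}\le\ell^{-\kappa}$, by (3.1). The second exceeds the first only if $b<1$. In that case $\eta_0=\ell^{1+\nu/(1+\beta)}$, and the required bound follows from
$$b\kappa=\Big(1+\frac\nu2\Big)\frac{2+\beta}{1+\beta}\ge1+\frac\nu{1+\beta}.$$

(III) *The level is $x_0$ and $\lambda=1<\nu$.* Here $\beta=1$, $b<3/2$, $\kappa=\frac12+\frac3{2b}$ and $\eta_0=\ell^{3/2}$. Take $\eta=\ell\sqrt{\bar w}\ge\eta_0$ and $\delta=\bar w\sqrt\ell$.

Apply the lemma at the smallest level $x'\ge x_0\vee\eta^\alpha$. As $x'\le t$, we have $\mathcal G_{x'}(w)\supset\mathcal G_{x_0}(w)$. Also $x'^q/R\lesssim\sqrt{\bar w}$. The first two terms are at most $\ell^{-\kappa}$. The last two are
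$$\lesssim\bar w^{1/2-1/b}\ell^{-1-1/(2b)}\le\ell^{-\kappa}.$$

*Step 3: The veto.* Since $nR\eta_0\ge n^\epsilon$, the following hold w.o.p.:

- every point of $[-T,T]$ is within $\eta_0$ of some $U_i$;
- $L^{-1/3}\le\xi_i\le L^{1/3}$ for all $i$;
- $|\langle\vartheta-\theta,Z_i\rangle|\le\|\vartheta-\theta\|_Z\log n$ for all $i$ and all candidates.

Let $x$ be a level from Step 2, and suppose that $\mathcal D_x\ne\emptyset$. If $z\in\mathcal D_x$, then $|\langle\theta,z\rangle|\le T$ by (b). So there is $i=i(z)$ with
$$|\langle\theta,z-Z_i\rangle|\le\eta_0,\qquad W_i\le(x/L+2\eta_0^\alpha)L^{1/3}\le x/\sqrt L.\tag{5.7}$$

We must have $\Phi(\mathcal G_x(2T))\ge R$. Otherwise, as $\{r\le x\}$ meets $[-T,T]$, we would get $\mathbb P(F\ge K^2(x\vee t))\lesssim R$. By (5.5), the set $S(\vartheta,x,\infty)$ would then be included in $\mathcal A$. This is impossible, because it contains $\mathcal D_x$.

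Let $w\le4T$ be the smallest power of two with $\Phi(\mathcal G_x(w))\ge R$. It is deterministic, and the Hölder condition gives $w\ge100\ell$. By Lemma 4.4, w.o.p. some candidate satisfies $\|\vartheta-\theta\|_Z\le n^{-\epsilon/5}\delta$, with $\delta\le\bar w$ as in Step 2.

Now $W_i\le x/\sqrt L$ implies $r(U_i)\le x$. Outside an event of negligible probability, $Z\in S(\vartheta,x,\bar w/4)$ implies $|U-U_i|\le\bar w/2$ for such an $i$. In that case,
$$U\in\mathcal G_x(w/2),\qquad\text{or}\quad|U|>T-1,\qquad\text{or}\quad\widetilde F(Z)>3F(Z).$$
Each of these events has probability $\lesssim R$. Thus $S(\vartheta,x,\bar w/4)\subset\mathcal A$. With (5.7), this yields
$$\mathcal D_x\subset\{z:|\langle\vartheta-\theta,z\rangle|>\bar w/8\}.\tag{5.8}$$

Given $U=u\in[-T,T]$, the variable $\langle\vartheta-\theta,Z\rangle$ is Gaussian, with mean $o(\bar w)$ and standard deviation at most $n^{-\epsilon/5}\delta$. Hence
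$$\mathbb P_Z(\mathcal D_x\mid U=u)\le2\exp\big(-c\,n^{2\epsilon/5}\bar w^2/\delta^2\big)\,\mathbf 1_{\{|u|\le T\}}.\tag{5.9}$$

*Step 4: Conclusion.* By (5.9), $\mathbb P_Z(\mathcal D\mid U=u)$ is negligible uniformly in $u$. If $q\ge2$, this finishes the proof, because $\mathbb EF^{-2}\le M$.

For $|u|\le T$, (B3) and the Hölder condition give
$$M\ge cR\int_0^1(r(u)+2s^\alpha)^{-q}\,ds.\tag{5.10}$$
If $q\alpha>1$, then (5.10) gives $r(u)\ge n^{-C}$, and again we are done.

If $\lambda>0$, the part of $\mathcal D$ where $F>\eta_0^\alpha$ contributes a negligible amount to (5.6). The rest lies in $\mathcal D_{x_0}$.

In case (II), this set is empty. Indeed, outside the sets (c),
$$|\langle\vartheta-\theta,z\rangle|\le(2n^{-\epsilon/5}\delta)^{1-1/(2b)}\log n=o(\bar w),$$
which contradicts (5.8).

In case (III), we have $R=\ell$, and (5.10) gives $r(u)\ge e^{-C/\ell}$. The bound (5.9) is at most $2\exp(-cn^{2\epsilon/5}/\ell)$, so this contribution is negligible too.

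If $\theta$ is known, repeat the argument with $\kappa=1$ and $\eta_0=\ell$. Use $\theta$ as the only net point in Lemma 4.2 and as the only candidate. Then (5.8) gives $\mathcal D=\emptyset$. ∎

### Proof of Proposition 3.3

As $\theta$ varies, the laws of the sample are mutually absolutely continuous. The events $\{\widehat\theta\in\mathbb R\theta\setminus\{0\}\}$, for $\theta\in\Theta$, are disjoint. So all but countably many of them are null.

Outside this event, either $\widehat f$ is constant, or $(\langle\theta,Z\rangle,\langle\widehat\theta,Z\rangle)$ has a positive continuous density. In both cases, unless $\widehat f=0$ almost everywhere,
$$\mathcal L(\widehat f)\ge c'\int_I(c/r-1)_+^2=\infty,$$
where $I$ is the given interval and $c,c'>0$ depend on the sample. For the last assertion, take $r(u)=\min(1,|u-u_0|)^{\max(\alpha,1/2)}$ with $u_0$ large. ∎

### Proof of Lemma 4.1

Suppose that the conclusion fails. Let $\mathcal T$ be the set of $g$ such that
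$$|E_g|\le c_0\sqrt\Lambda\qquad\text{and}\qquad\mathbb P(\langle V,g\rangle\notin E_g)\le e^{-2\Lambda}.$$
The points of $[-4\sqrt\Lambda,4\sqrt\Lambda]\setminus E_g$ carry mass at most $8\sqrt\Lambda e^{-3\Lambda}$. Also $\mathbb P(|\langle V,G\rangle|>4\sqrt\Lambda)\le2e^{-8\Lambda}$. Markov's inequality therefore gives $\mathbb P(G\in\mathcal T)\ge1/2$.

Put
$$\mathcal K=\big\{v\in\mathbb B:\ \mathbb P\big(G\in\mathcal T,\ |\langle v,G\rangle|>c_0\sqrt\Lambda\big)<e^{-\Lambda}/8\big\}.$$
Suppose that $\mathcal K$ contains $\lceil e^\Lambda\rceil$ points $v_i$ that are $1/16$-separated. For a small absolute constant $c_0$, Sudakov's inequality and concentration give $\max_i\langle v_i,G\rangle>c_0\sqrt\Lambda$ with probability at least $3/4$. Intersecting with $\{G\in\mathcal T\}$ and taking a union bound gives $1/4<\lceil e^\Lambda\rceil e^{-\Lambda}/8$, which is false. So $\mathcal K$ is covered by $e^\Lambda$ balls of radius $1/16$, and $|\mathcal K|\le(e/16)^D|\mathbb B|$.

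Draw $N=\lceil16De^\Lambda\rceil$ independent copies of $G$, and keep those that lie in $\mathcal T$. A fixed $v\in\mathbb B\setminus\mathcal K$ satisfies $|\langle v,g\rangle|\le c_0\sqrt\Lambda$ for all the retained $g$ with probability at most $e^{-2D}$. Hence there is a set $\mathcal T_0\subset\mathcal T$ of at most $N$ vectors such that
$$\big|\{v\in\mathbb B:|\langle v,g\rangle|\le c_0\sqrt\Lambda\text{ for all }g\in\mathcal T_0\}\big|\le\big((e/16)^D+e^{-2D}\big)|\mathbb B|\le2\cdot5^{-D}|\mathbb B|.$$

By rearrangement, the same bound holds for $\{v\in\mathbb B:\langle v,g\rangle\in E_g\text{ for all }g\in\mathcal T_0\}$. But this set contains a proportion at least $1-Ne^{-2\Lambda}\ge1/2$ of $S$. Thus $2^{-D-1}\le2\cdot5^{-D}$, a contradiction. ∎

### Proof of Lemma 4.2

The variable $Y=\log W-3/2$ equals $\log F(Z)$ plus standard Gaussian noise. By (B3), it has exponential tails. Clipping it at $\pm\log^2n$ therefore changes its regression function by a negligible amount in $L^2$.

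Fit the clipped responses by least squares over the functions $\chi(\langle\vartheta,\cdot\rangle)$. Here $\vartheta$ ranges over an $(\ell/\log n)$-net of $\Theta_1$. The function $\chi$ vanishes outside $[-\log n,\log n]$, is constant on each cell of $\ell\mathbb Z$ inside it, and takes values in $n^{-1}\mathbb Z\cap[\log t,0]$. This class has log-cardinality $\lesssim\ell^{-1}+\ell^{-1/b}\lesssim nR$.

By (B3), $\mathbb E\log^2((F\vee t)/F)\le Ct^q\le CR$. For $|u-u'|\le2\ell$, the Hölder condition gives
$$|\log(r(u)\vee t)-\log(r(u')\vee t)|\le\frac{20\,t}{r(u)\vee t}.$$
Moreover,
$$\mathbb E\Big(\frac t{F\vee t}\Big)^2\le\mathbb E(t/F)^{\min(q,2)}\le MR.$$
So the class approximates $\log F$ with squared error $O(R)$.

The excess squared loss of each member is bounded by $C\log^4n$, and its variance is at most $C\log^4n$ times its mean. Bernstein's inequality and a union bound show that, w.o.p., the fit has squared error $\lesssim R$. Let $\widetilde F$ be its exponential. ∎

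### Proof of Lemma 4.3

Let $B=\mathbf 1\{W\le\sqrt L\,x\}$ and $\pi(u)=\mathbb E[B\mid U=u]$. Then $\pi\ge1/2$ where $r\le3x$, and $\pi$ is negligible where $r\ge Lx/3$.

For $\vartheta\in\Theta_1$, write $U'=\langle\vartheta,Z\rangle$, $\gamma=\mathbb E[UU']\ge1/3$ and $\Delta=\sqrt{1-\gamma^2}$. With $g$ standard normal,
$$p(u):=\mathbb E[B\mid U'=u]=\mathbb E\,\pi(\gamma u+\Delta g).\tag{5.11}$$

*Step 1: Search for an empty region.* Let $I$ be the interval $\{\varphi\ge\sigma\}$. Let $\vartheta$ range over an $(h/\log^2n)$-net of $\Theta_1$, and let $A$ range over the unions of at most $k$ subintervals of $I$. From the first $n$ observations, compute
$$\mathcal N(\vartheta,A)=\sum_iB_i\,\frac{\sigma}{\varphi(U_i')}\,\mathbf 1_A(U_i').$$
Its summands lie in $[0,1]$, and its mean is $\bar{\mathcal N}(\vartheta,A)=n\sigma\int_Ap$.

Rounding the endpoints of $A$ inward or outward to $n^{-1}\mathbb Z$, within $I$, changes this mean by $O(k)$. The rounded pairs have log-cardinality $\lesssim k+h^{-1/b}$. By Bernstein's inequality and condition 3, w.o.p.,
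$$|\mathcal N-\bar{\mathcal N}|\le\bar{\mathcal N}/2+o(m)\qquad\text{for all }(\vartheta,A).\tag{5.12}$$

Consider the triples $(\vartheta,A,s)$ with $|s|\le H$, $A\cup(A-s)\subset I$ and $\mathcal N(\vartheta,A)=0$. Select one for which $\mathcal N(\vartheta,A-s)$ is at least half its supremum.

One competitor consists of the net point nearest to $\theta$, the $2h$-neighborhood of $X+s$, and the shift $s$ of the hypothesis. For this net point, $|U'-U|\le h/\log n$ w.o.p. Conditions 1 and 2 make the triple admissible w.o.p. The values of $U$ within $\eta/2$ of $X$ give $\bar{\mathcal N}(\vartheta,A-s)\ge m/5$.

From now on, $(\vartheta,A,s)$ is the selected triple. Put $\Psi(v)=\bar{\mathcal N}(\vartheta,A-v)$ and $m'=\Psi(s)$. All shifts between $0$ and $s$ are admissible, so (5.12) gives
$$m'\ge cm,\qquad\Psi(0)=o(m),\qquad\Psi(v)\le Cm'\quad\text{for }v\text{ between }0\text{ and }s.\tag{5.13}$$

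This forces $\Delta\le H\log n$. Otherwise, by (5.11), passing from $\Psi(0)$ to $\Psi(s)$ shifts $g$ by at most $1/\log n$. Outside a set of negligible probability, such a shift multiplies the density of $g$ by at most $2$. We would get $\Psi(s)\le2\Psi(0)+o(1)$, contrary to (5.13).

*Step 2: An average derivative correction.* We now use the other $n$ observations. Let $a_j=j^{-b}\langle\theta,e_j\rangle$ and $a_j'=j^{-b}\langle\vartheta,e_j\rangle$. Put
$$g_j^\perp=g_j-a_j'U',\qquad\zeta(u)=\frac\sigma{\varphi(u)}\int_0^s\mathbf 1_A(u+v)\,dv.$$
Then $|\zeta|\le H$ and $(\zeta\varphi)'=\sigma(\mathbf 1_{A-s}-\mathbf 1_A)$.

The variable $g_j^\perp$ is independent of $U'$ and has covariance $a_j-\gamma a_j'$ with $U$. If $\Delta>0$, differentiating (5.11) therefore gives
$$\mathbb E[Bg_j^\perp\mid U'=u]=(a_j/\gamma-a_j')\,p'(u).$$
Let $S_j$ be the sum of $B\zeta(U')g_j^\perp$ over the sample. Integration by parts yields
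$$\mathbb ES_j=-(a_j/\gamma-a_j')\,\big(\Psi(s)-\Psi(0)\big).$$
If $\Delta=0$, both sides vanish.

By (5.13),
$$n\,\mathbb E[B\zeta(U')^2]\le H\Big|\int_0^s\Psi\Big|\le CH^2m'.$$
Truncating $g_j^\perp$ at $\pm\log n$ and applying Bernstein's inequality, we get $|S_j-\mathbb ES_j|\lesssim H\sqrt{m'}$ for all $j\le D$, w.o.p. Likewise, $\widehat m=\mathcal N(\vartheta,A-s)-\mathcal N(\vartheta,A)$, computed from the new sample, differs from $\Psi(s)-\Psi(0)\sim m'$ by $\lesssim\sqrt{m'}$.

Set $\widehat a_j=a_j'-S_j/\widehat m$ for $j\le D$, and $\widehat a_j=0$ for $j>D$. Since $\|a/\gamma-a'\|_{\ell^2}=\Delta/\gamma\lesssim H$, we obtain
$$\|\widehat a-a/\gamma\|_{\ell^2}\lesssim H\sqrt{D/m}+D^{-b}.$$
Normalize $\widehat a$, and let $\widehat\theta\in\Theta_1$ be an index whose weighted coordinates are nearest to the result. Each of these two operations at most doubles the error. ∎

### Proof of Lemma 4.4

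*Step 1: Reduction to comparable blocks.* Write $\mathcal G=\mathcal G_x(w)$. If $w>1$, we first modify the setting in one of two ways.

- If $\{r\ge Kx\}\cap[-T,T]$ has length less than $1$, every point of $[-T,T]$ is within distance $1$ of $\{r\le Kx\}$. Replace $(x,w)$ by $(Kx,1)$, keeping $\mathcal G$.
- Otherwise, replace $\mathcal G$ by $\{r\ge Kx\}\cap[-T,T]$, so that $|\mathcal G|\ge1$.

In all cases, (4.1) still holds and $r\ge Kx$ on $\mathcal G$.

If $w\le1$, the *blocks* are the cells of $w\mathbb Z$ that meet $\mathcal G$. If $w>1$, the only block is $[-T,T]$. Let $\bar w=w\wedge1$. For each block, let $J_j$ be its $(2+j)\bar w$-neighborhood, and put
$$n_j=\#(X_{4L^jx}\cap J_j).$$
The Hölder condition gives $n_0\ge1$, and $n_{j_*}\le n^C$. So some $j<j_*$ satisfies $n_{j+1}\le Qn_j$, for a fixed power of two $Q=n^{o(1)}$.

Let $k_0$ be $n_j$ rounded down to a power of two. Let $\sigma$ be the minimum of $\varphi$ on $J_{j_*+4}$, rounded in the same way. Then $\sigma\gtrsim R$. If $w\le1$, we also have $\varphi\lesssim\sigma$ on the block.

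There are $n^{o(1)}$ possible triples $(j,k_0,\sigma)$. We can therefore choose $N\ge1$ blocks with the same triple and with disjoint neighborhoods $J_{j_*+4}$, such that the part $\mathcal G'$ of $\mathcal G$ inside them satisfies
$$\sigma Nw\gtrsim\sigma|\mathcal G'|\gtrsim R.\tag{5.14}$$

Put $x'=4L^jx$. Let $Y$ be the union of the sets $X_{x'}\cap J_j$ over these blocks. By (B3), $\sigma\eta Nk_0\le\Phi(r\le3x')\lesssim x^q$. With (5.14), this gives
$$k_0\eta\lesssim w\min(1,x^q/R).\tag{5.15}$$

We shall find $X\subset Y$ and $s$ that satisfy conditions 1 and 2 of Lemma 4.3 at level $x'$, together with
$$h^{-1/b}\lesssim n^{-\epsilon}m,\qquad H^2/m\lesssim n^{-\epsilon}\delta^{2+1/b}.\tag{5.16}$$
Discarding at most half of $X$ makes its cardinality $k$ a power of two. Condition 3 then follows, because $m/k=n\sigma\eta\gtrsim n^\epsilon$ by (4.1). Taking $D\asymp n^{\epsilon/2}\delta^{-1/b}$ gives an error $\lesssim n^{-\epsilon/4}\delta$, which proves the lemma. In both cases below, condition 1 follows from the definition of $\sigma$.

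*Step 2: Sparse low values.* Put $h_1=\bar w/(128Qk_0)$, and suppose that $\eta\le h_1$. Let $h$ be
$$\max\{\eta,\ \min(\delta/\sqrt{k_0},\,h_1)\}$$
rounded up to a power of two. Let $H=32Qk_0h\le\bar w/2$.

Draw $s$ uniformly from $[0,H]$. For each $u\in Y$, the probability that $u+s$ is within $4h$ of $X_{Lx'}$ is at most $8hn_{j+1}/H\le1/2$. Thus, for some $s$, a set $X\subset Y$ of at least $Nk_0/2$ points has $X+s$ at distance more than $4h$ from $X_{Lx'}$. The Hölder condition gives condition 2. By (5.14),
$$m\gtrsim nR\,\eta k_0/w=n^\epsilon\ell^{-\kappa}\eta k_0/w.$$

Since $1/b<2$ and $\eta\le h_1\le1$, (4.1) gives
$$h^{-1/b}\le k_0\delta^{-1/b}+h_1^{-1}\max(1,\eta^{1-1/b})\lesssim\ell^{-\kappa}\eta k_0/w.$$
Also $H^2\lesssim k_0^2\eta^2+k_0\delta^2$. By (5.15) and (4.1),
$$\frac{H^2}m\lesssim\frac w{nR}\Big(k_0\eta+\frac{\delta^2}\eta\Big)\lesssim n^{-\epsilon}\delta^{2+1/b}.$$
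These two bounds are (5.16).

*Step 3: Dense low values.* Suppose that $\eta>h_1$, so that $k_0\eta\gtrsim w$. Then (5.15) gives $x^q\gtrsim R$, and (4.1) gives $w^2\delta^{-2-1/b}\lesssim\ell^{-\kappa}$.

Let $h\in[\eta,2\eta)$ be a power of two. Let $H\lesssim w$ be a power of two exceeding the length of $J_{j_*}$. For $s$ uniform on $[-H,H]$, the expected number of $u\in Y$ with $u+s\in\mathcal G'$ is at least $k_0|\mathcal G'|/(2H)$. Choose $s$ that attains this bound, and let $X$ be the corresponding set of points.

Condition 2 holds because $r\ge Kx$ on $\mathcal G'$. Moreover, $m\gtrsim n\sigma|\mathcal G'|\gtrsim nR$. Both bounds in (5.16) now follow from (4.1). ∎

## 6. Conclusions

In model (2.1), two inverse moments and eigenvalue decay $j^{-2}$ are exactly what is needed to keep the classical exponent in integrated relative error when the index is unknown. The index can be much more expensive under weaker moments. It costs nothing for any $q$ exactly when the eigenvalues decay at least as fast as $j^{-5}$. Below the critical moment $\min(2,1/\alpha)$, an optimal predictor cannot itself be a single-index function.

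These results concern integrated loss, so they do not contradict the pointwise statements of [1]. They determine exponents and leave subpolynomial factors open. The upper bound uses independence, the known Gaussian design, the noise law and the parameters of the class, and it involves exhaustive search. We have not proved a matching upper bound under quasi-association.
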